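# Residual-Checked Bandit: Minimax Regret for Sparse Linear Bandits with a Minimum Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual linear bandits in dimension $d$ whose parameter has at most $s$ nonzero entries, each at least of order $1/s$. For this model, Ariu, Abe and Proutière gave regret bounds of order $s^2\log d+s\log T$ with a margin condition and $s^2\log d+\sqrt{sT}$ without it, up to powers of $\log s$ and $\log\log d$. We determine the optimal exponents of $s$. For large $d\ge s^2$ and $T\ge s^2\log d$, the minimax regret under a tie-free margin condition is $\Theta(s^{6/5}\log d+s\log T)$. Without the margin condition it is $s^{3/2}\log d+\sqrt{sT}$, up to a factor $\log\log d$ on the first term. Our algorithm is greedy, knows neither $s$ nor $T$, and does not need their sparse positive definiteness assumption. It searches over supports. A variant that solves only convex programs also improves the earlier bounds, and is exactly rate-optimal in both settings under a sparse eigenvalue condition.

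## 1 Introduction

In a linear contextual bandit, a learner sees one feature vector per arm in each round, pulls an arm, and observes a noisy linear function of its features. When the dimension $d$ is large, it is usual to assume that the unknown parameter $\theta$ has at most $s\ll d$ nonzero entries.

If these entries are not too small, the learner can eventually locate them, after which $d$ no longer matters. The regret then consists of a one-time cost for finding the support and the regret of an $s$-dimensional problem. The Thresholded Lasso bandit of Ariu et al. (2022) has guarantees of this form, with a one-time cost of roughly $s^2\log d$. This is what one pays by losing a constant in every round until coefficients of size $1/s$ become visible.

We show that much of this cost can be avoided, and we determine how much cannot. The paper makes three contributions.

**(i) Estimation near the Decision Boundary.** We introduce the Residual-Checked (RC) bandit. It adjusts a sparse pilot estimate until a family of weighted residual averages are all small. The weights make greedily collected data informative about contexts where two arms are nearly tied, so no forced exploration is needed.

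**(ii) Regret Guarantees.** The one-time cost falls to $s^{6/5}\log d$ with the margin condition, and to $s^{3/2}\log d$, up to $\log\log d$, without it. The factors $\log s$ disappear from the terms that grow with $T$.

**(iii) Lower Bounds.** Both exponents are optimal, even with two arms, a known symmetric context distribution, and a Gram matrix bounded below by $I/2$.

**Table 1.** Regret bounds up to constants. The exponent $a$ is that of Assumption 4. Our margin bounds are shown for the tie-free case; Theorem 1 also covers ties.

| Result | Asm. 4 | With margin | Without margin |
|---|---|---|---|
| Ariu et al. (2022) | $a=\frac12$ | $s^2\log s\log d\log\log d+s(\log s)^{3/2}\log T$ | $s^2\log s\log d\log\log d+\sqrt{sT}\log s$ |
| RC-Subset | not needed | $s^{6/5}\log d+s\log T$ | $s^{3/2}\log d\log\log d+\sqrt{sT}$ |
| RC-Lasso | $a=\frac12$ | $s^{7/5}\log d+s\log T$ | $s^{2}\log d+\sqrt{sT}$ |
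| RC-Lasso | $a=1$ | $s^{6/5}\log d+s\log T$ | $s^{3/2}\log d+\sqrt{sT}$ |
| Lower bound | any $a$ | $s^{6/5}\log d+s\log T$ | $s^{3/2}\log d+\sqrt{sT}$ |

## 2 Related Work

The closest results are Theorems 5.2 and 5.3 of Ariu et al. (2022), which build on the thresholded Lasso of Zhou (2010). Lee et al. (2025) observe that their proof uses an $\ell_2$ bound on the features where only an $\ell_\infty$ bound is assumed. We compare with those theorems as stated and do not rely on them. For fixed arm sets, Hao et al. (2020) and Jang et al. (2022) exploit a minimum signal after a forced exploration phase.

Without a minimum signal, Oh et al. (2021) obtain $s^2\log d+s\sqrt{T\log(dT)}$. Under margin conditions, Bastani and Bayati (2020) obtain $s^2\log^2(dT)$, and Lee et al. (2025) obtain $s^2\log T\log(dT)$ with weaker diversity assumptions than ours. The lower bounds of Li et al. (2021) and Ren and Zhou (2024) concern classes with no minimum signal.

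For arm-specific parameters, Liu and Song (2025) prove an upper bound $s\log s\,(\log d+\log T)$ and a nearly matching lower bound. They note that the minimax rate under a minimum signal condition is unclear. Their analysis needs well-conditioned covariates, and Theorem 3 shows that their rate is unattainable under the assumptions used here.

Several of our tools are borrowed.

- The residual checks combine the Dantzig selector (Candès and Tao, 2007) with balancing weights (Javanmard and Montanari, 2014; Athey et al., 2018).
- The pilots adapt multi-stage convex relaxation (Zhang, 2013) and subset selection with shrinkage (Mazumder et al., 2023). We combine them by Lepski's (1990) method.
- We use Maurey's sampling argument (Pisier, 1981) twice, once in the form of Oliveira's (2016) transfer principle.
- Our potential function is a version of the triangular discrimination used by Foster and Krishnamurthy (2021).
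- The per-round exponent $2/5$ is the one that Audibert and Tsybakov (2007) obtain in classification with sup-norm entropy $\epsilon^{-2}$.
- The lower bounds use a second-moment method for sparse alternatives (Ingster et al., 2010; Cai and Guo, 2017) and the van Trees argument of Goldenshluger and Zeevi (2013).

## 3 Model and Assumptions

### 3.1 Model and Notation

Let $d\ge3$ and $1\le s\le d$. In round $t$, a context $(A_{t,1},\dots,A_{t,K})\in(\mathbb R^d)^K$ is drawn from a law $p_A$, independently of the past. The learner selects one of these vectors, $A_t$, and observes $r_t=\langle A_t,\theta\rangle+\varepsilon_t$. Given the past, the context and $A_t$, the noise is centered and $\sigma$-sub-Gaussian. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\max_{k}\langle A_{t,k}-A_t,\theta\rangle .$$

Let $S$ be the support of $\theta$, which we may assume is nonempty. Put $\Sigma=\frac1K\sum_k\mathbb E[A_{t,k}A_{t,k}^\top]$. For $B\subset[d]$, $w_B$ is the restriction of a vector to $B$, and $\Sigma_B$ is the principal submatrix on $B$. On $\mathbb R^n$ we write $\langle u,u'\rangle_n=u^\top u'/n$, with norm $\|\cdot\|_n$.

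### 3.2 Assumptions

**Assumption 1 (Sparsity and signal).** $|S|\le s$, $\|\theta\|_1\le s_1$, $\min_{j\in S}|\theta_j|\ge s_2/s$, and $\|A_{t,k}\|_\infty\le s_A$.

**Assumption 2 (Compatibility).** $s\,w^\top\Sigma w\ge\phi_0^2\|w_S\|_1^2$ whenever $\|w_{S^c}\|_1\le3\|w_S\|_1$.

**Assumption 3 (Greedy coverage).** For every $\beta\in\mathbb R^d$, the arm $A^\beta$ maximizing $\langle A_{t,k},\beta\rangle$, with ties broken uniformly, satisfies $\mathbb E[A^\beta(A^\beta)^\top]\succeq\kappa\Sigma$.

Assumptions 1 and 2 are Assumptions 3.1 and 3.2 of Ariu et al., with $s$ in place of their $s_0$. They also assume relaxed symmetry and balanced covariance, with constants $\nu$ and $C_{\rm b}$. These two conditions enter their analysis through Lemma 10 of Oh et al. (2021), whose conclusion is Assumption 3 with $\kappa=1/(2\nu C_{\rm b})$. We assume only this conclusion.

The next assumption is needed only for RC-Lasso.

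**Assumption 4 (Sparse positive definiteness of order $a\in(0,1]$).** $\lambda_{\min}(\Sigma_B)\ge\alpha$ for all $B\supset S$ with $|B\setminus S|\le s_3s^a$.

Assumption 3.5 of Ariu et al. gives this with $a=1/2$. If $\Sigma\succeq\alpha I$, it holds with $a=1$.

The *problem constants* are the positive numbers $K,\sigma,s_A,s_1,s_2,\phi_0,\kappa$, together with $\alpha$, $s_3$ and the margin constant $C_{\rm mar}$ of Section 5.1 when these are assumed.

## 4 Algorithm

The algorithm has one tuning input $\Lambda$. Epoch $m\ge0$ consists of rounds $n,\dots,2n-1$, where $n=n_m=2^m$. It is played greedily with an estimate $\hat\theta_m$. Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ hold the selected features and the rewards of this epoch, and set

$$\lambda=\lambda_m=\sqrt{\log(dn)/n},\qquad P=\lfloor1/(\Lambda^3\lambda)\rfloor,\qquad H=\{2^{-i}:0\le i\le m\}.$$

**Residual checks.** A *test* is a function $\psi:\mathbb R^d\to\mathbb R$ with an integer level $\ell$. Write $\lambda_\psi=\sqrt\ell\,\lambda$. There are two kinds.

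- *Slab tests* have level 1. They are $\psi(x)=x_j\mathbf 1\{|\langle x,\hat\theta_m\rangle|\le h\}$, for $j\in[d]$ and $h\in H\cup\{\infty\}$.
- *Sign tests* have level $\ell\in[n]$. They are $\psi(x)=\operatorname{sgn}\langle x,z\rangle\,\mathbf 1\{|\langle x,z\rangle|\ge h\}$, where $h\in H$ and $z$ is an average of $\ell$ signed coordinate vectors. Only RC-Subset uses them, and only to handle ties.

Fix a test and a pair of arms. Let $D_i$ be the difference of the two feature vectors in the $i$-th round of the epoch. Compute

$$\hat b=\frac1n\sum_{i=1}^n\psi(D_i)D_i,\qquad u\in\arg\min_{u\in\mathbb R^n}\Big\{\|u\|_n+\lambda_\psi^{-1}\big\|X^\top u/n-\hat b\big\|_\infty\Big\},\tag{1}$$

taking the minimizer of least norm. The weights $u$ make the selected features imitate $\hat b$, and they do not depend on $y$. Define

$$\mathcal C=\big\{\beta:\ \|\beta\|_1\le\Lambda,\ \ |\langle u,y-X\beta\rangle_n|\le\Lambda\lambda_\psi\|u\|_n\ \text{ for all tests and pairs}\big\}.$$

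**Pilots.** For each guess $p\in[P]$ of the sparsity, we form a center $\bar\theta_p$, a radius $\rho_p$, and the ball

$$\mathcal B_p=\{\beta:\|\beta-\bar\theta_p\|_1+\sqrt p\,\|X(\beta-\bar\theta_p)\|_n\le\rho_p\}.$$

*RC-Subset.* For each set $B$ of linearly independent columns, let $\beta^B$ be the least squares fit on $B$. The center $\bar\theta_p$ is a fit minimizing

$$\|y-X\beta^B\|_n^2+\Lambda\lambda^2\big(|B|+\Lambda p\|\beta^B\|_1\big).$$

Set $\rho_p=0$ if $\Lambda^4p^3\lambda^2\le1$, and $\rho_p=\Lambda^3p^2\lambda^2$ otherwise.

*RC-Lasso* (given $a$). Starting from $B_0=\emptyset$, compute

$$\beta^{(i)}\in\arg\min_\beta\big\{\|y-X\beta\|_n^2+\Lambda\lambda\|\beta_{B_i^c}\|_1\big\},\qquad B_{i+1}=\{j:|\beta^{(i)}_j|>1/(\Lambda p)\}.$$

If $\Lambda^3p^{2-a}\lambda\le1$, set $\bar\theta_p=\beta^{(p+1)}$ and $\rho_p=0$. Otherwise set $\bar\theta_p=\beta^{(0)}$ and $\rho_p=\Lambda^2p\lambda$.

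**Algorithm 1 (RC bandit).** Set $\hat\theta_0=0$. For $m=0,1,\dots$:

1. In each round of epoch $m$, pull an arm maximizing $\langle A_{t,k},\hat\theta_m\rangle$, breaking ties uniformly.
2. Compute $\mathcal C$ and $\mathcal B_1,\dots,\mathcal B_P$.
3. Find the least $\hat p\in[P+1]$ such that $\mathcal C\cap\bigcap_{\hat p\le p\le P}\mathcal B_p$ is nonempty.
4. Let $\hat\theta_{m+1}$ be the point of this set with least Euclidean norm, or $0$ if $\mathcal C$ is empty.

RC-Subset takes exponential time. In each epoch, RC-Lasso solves polynomially many second-order cone programs of polynomial size.

## 5 Performance Guarantees

Put $\tau=s^2\log d$ and $T_0=\min\{T,\tau\}$. In Theorems 1 and 2, $c$ is an absolute constant and $\Lambda_0$ depends only on the problem constants. The bounds hold for every $T\ge1$.

### 5.1 With the Margin Condition

**Assumption 5 (Margin).** For all $k\ne k'$ and $h>0$, $\ \mathbb P(0<|\langle A_{t,k}-A_{t,k'},\theta\rangle|\le h)\le C_{\rm mar}h$.

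We call an instance *tie-free* if also $\mathbb P(\langle A_{t,k}-A_{t,k'},\theta\rangle=0)=0$ for all $k\ne k'$.

**Theorem 1.** *Suppose that Assumptions 1–3 and 5 hold, and let $\Lambda\ge\Lambda_0$.*

*(i) On a tie-free instance, RC-Subset satisfies*

$$R(T)\le\Lambda^c\Big(T_0^{3/5}(\log d)^{2/5}+s\log\frac T{T_0}\Big)\le\Lambda^c\big(s^{6/5}\log d+s\log T\big).$$

*With ties, the same holds with the first term multiplied by $(\log 2s)^{2/5}$.*

*(ii) If Assumption 4 also holds, then on a tie-free instance RC-Lasso satisfies*

$$R(T)\le\Lambda^c\big(s^{(8-2a)/5}\log d+s\log T\big).$$

*With ties, the exponent $(8-2a)/5$ is replaced by $2-2a/3$.*

### 5.2 Without the Margin Condition

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\Lambda\ge\Lambda_0$.*

*(i) With $L=\log(2\min\{s,\log d\})$, RC-Subset satisfies*

$$R(T)\le\Lambda^c\Big(L\,T_0^{3/4}(\log d)^{1/4}+\sqrt{s(T-T_0)}\Big)\le\Lambda^c\big(L\,s^{3/2}\log d+\sqrt{sT}\big).$$

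*(ii) If Assumption 4 also holds, RC-Lasso satisfies $R(T)\le\Lambda^c\big(s^{5/2-a}\log d+\sqrt{sT}\big)$.*

Taking $\Lambda=\Lambda_0$ gives Table 1. The choice $\Lambda=\log\log\log d$ requires no knowledge of the problem constants. Once $d$ exceeds a threshold depending on those constants, it gives the same bounds with $\Lambda^c\le\log\log d$.

### 5.3 Lower Bounds

Call an instance *regular* if $K=2$, the noise is i.i.d. $N(0,1)$, and the two arms are $x$ and $-x$ for a symmetric random vector $x$ with $\mathbb E[xx^\top]\succeq I/2$. We also require Assumption 1 with $s_A=1$, $s_1=3/2$ and $s_2=1/6$.

Regular instances satisfy Assumptions 2–4 with $\phi_0^2=\alpha=1/2$, $\kappa=1$ and any $a$. They also satisfy relaxed symmetry with $\nu=1$, and balanced covariance is vacuous for two arms.

**Theorem 3.** *There are absolute constants $c_0,d_0>0$ with the following property. Let $s\ge2$, $d\ge\max\{s^2,d_0\}$ and $T\ge\log d$. For every algorithm, even one that knows $s$, $T$ and $p_A$:*

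*(i) some tie-free regular instance satisfying Assumption 5 with $C_{\rm mar}=9$ has*
$$R(T)\ge c_0\big(T_0^{3/5}(\log d)^{2/5}+s\log(T/T_0)\big);$$

*(ii) some regular instance has*
$$R(T)\ge c_0\big(T_0^{3/4}(\log d)^{1/4}+\sqrt{s(T-T_0)}\big).$$

In this range of $d$, the tie-free bound of Theorem 1(i) is therefore optimal up to constants at every horizon $T\ge\log d$.

### 5.4 Sketch of the Proof of Theorems

This section states the lemmas behind the upper bounds. Appendix A proves the theorems and Appendix B proves the lemmas.

Throughout, $C$ denotes a quantity that depends only on the problem constants and may change from line to line. We take $\Lambda_0\geq2$ large relative to the finitely many such quantities. We write $x\lesssim x'$ if $x\le\Lambda^cx'$ for an absolute constant $c$.

An epoch is *early* if $P<s$, *middle* if $P\ge s$ and $\rho_s>0$, and *final* if $P\ge s$ and $\rho_s=0$. The three types occur in this order. In an early epoch let $\theta^\circ=\theta$. In any other epoch let $\theta^\circ$ be the least squares fit on $S$. Put

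$$v=\hat\theta_{m+1}-\theta^\circ,\qquad \eta=\begin{cases}\min\{1,s\lambda\}^2&\text{for RC-Subset},\\ \min\{1,s\lambda\}&\text{for RC-Lasso}.\end{cases}$$

Fix a pair of arms, and let $D$ be the difference of their features in a fresh context. The symbols $\mathbb E_D$ and $\mathbb P_D$ integrate over $D$ alone. Write

$$f=\langle D,\theta\rangle,\quad \bar f=\langle D,\hat\theta_m\rangle,\quad \hat f=\langle D,\hat\theta_{m+1}\rangle,\quad \delta=\langle D,v\rangle,\quad \delta^\circ=\langle D,\theta^\circ-\theta\rangle ,$$

so that $\hat f-f=\delta+\delta^\circ$.

**(1) Distance to the Oracle Estimate.** For RC-Subset, this distance decays like $(s\lambda)^2$, the square of the usual Lasso rate.

**Lemma 1.** *Let $\lambda\le1$. There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which $\|v\|_1\lesssim\eta$. On $\mathcal E$ we also have $\mathbb E_D\delta^2\lesssim\eta^2/s$ in a middle epoch, and $v=0$ in a final epoch. In middle and final epochs, for all $x>0$,*

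$$\mathbb P(\mathcal E,\ |\delta^\circ|\ge x\mid D)\le2\exp\big(-nx^2/(Cs)\big).\tag{2}$$

**(2) Error near the Decision Boundary.** The residual checks give a smaller error bound on slabs of small probability.

**Lemma 2.** *Let $\lambda\le1$. On $\mathcal E$, for all $h\in H\cup\{\infty\}$,*

$$\mathbb E_D\big[\delta^2\mathbf 1\{|\bar f|\le h\}\big]\lesssim\eta\lambda\big(\mathbb P_D(|\bar f|\le h)^{1/2}+\lambda\big).\tag{3}$$

*For RC-Subset we also have, on $\mathcal E$ and for all $x>0$,*

$$\mathbb P_D(|\delta|\ge x)\lesssim\eta^2\lambda^2\log(2/\lambda)/x^4.\tag{4}$$

**(3) Instantaneous Regret.** Let $\mathrm{reg}_m$ be the expected regret of one round played greedily with $\hat\theta_{m+1}$. An accurate $\hat\theta_m$ makes the slabs in (3) unlikely, which in turn makes $\hat\theta_{m+1}$ accurate. The resulting recursion is a contraction, and it yields the exponent $4/5$ below.

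**Lemma 3 (With the margin condition).** *Suppose that Assumption 5 holds. In a final epoch, $\mathrm{reg}_m\lesssim s/n$. In any other epoch, $\mathrm{reg}_m\lesssim(\eta\lambda)^{4/5}$ on tie-free instances. With ties, the latter bound becomes $(\eta\lambda)^{4/5}(\log2s)^{2/5}$ for RC-Subset and $(\eta\lambda)^{2/3}$ for RC-Lasso.*

**Lemma 4 (Without the margin condition).** *We have $\mathrm{reg}_m\lesssim\sqrt\lambda$ in early epochs, $\mathrm{reg}_m\lesssim\eta/\sqrt s+\sqrt{s/n}$ in middle epochs, and $\mathrm{reg}_m\lesssim\sqrt{s/n}$ in final epochs.*

In the tie-free case, round $t\le\tau$ thus costs about $(\log d/t)^{2/5}$. These costs sum to $s^{6/5}\log d$.

## 6 Conclusion

In the minimum signal model, finding the support costs $s^{6/5}\log d$ under a tie-free margin condition, and essentially $s^{3/2}\log d$ without a margin condition. A greedy algorithm that does not know the sparsity attains both rates.

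Two questions remain. We do not know whether the factor $(\log 2s)^{2/5}$ for ties, or the factor $L$ in Theorem 2(i), is necessary. We also do not know whether the optimal exponents can be reached efficiently when Assumption 4 holds only with $a<1$.

# Appendix

## A Proof of Theorems

Since $d\ge3$, we have $\frac12\le\lambda_{m+1}^2/\lambda_m^2\le\frac56$, so $\lambda_m$ decreases geometrically. Let $\lambda_\star=s^{-3/2}$ for RC-Subset and $\lambda_\star=s^{a-2}$ for RC-Lasso.

In a non-final epoch, $\lambda\gtrsim\lambda_\star\ge d^{-2}$. As $\log(dn)\le\sqrt{dn}$, we have $n\le d/\lambda^4\lesssim d^9$ there. Hence

$$n\lambda^2=\log(dn)\lesssim\log d\quad\text{in non-final epochs}.\tag{5}$$

Early epochs have $s\lambda>\Lambda^{-3}$, and so $n\lesssim\tau$. All other epochs have $s\lambda\le\Lambda^{-3}$, and so $n\ge2\tau$.

Epoch $m+1$ starts at round $2n_m$ and has $2n_m$ rounds. Therefore

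$$R(T)\le C+2\sum_{m:\,2n_m\le T}n_m\,\mathrm{reg}_m .$$

Middle and final epochs appear in this sum only if $T\ge4\tau$, in which case $T_0=\tau$.

### A.1 Proof of Theorem 1 (with margin)

We apply Lemma 3 and (5). The sum contains at most $\log_2(T/T_0)$ final epochs, and each contributes $\lesssim s$.

On a tie-free instance, the early epochs contribute

$$\lesssim\sum n^{3/5}(\log d)^{2/5}\lesssim T_0^{3/5}(\log d)^{2/5}.$$

In middle epochs $\lambda_\star\lesssim\lambda\le1/s$. Their contribution is a geometric sum:

$$\text{RC-Subset:}\ \ \sum s^{8/5}\lambda^{2/5}\log d\lesssim s^{6/5}\log d,\qquad \text{RC-Lasso:}\ \ \sum s^{4/5}\lambda^{-2/5}\log d\lesssim s^{(8-2a)/5}\log d .$$

With ties, the early and middle sums for RC-Subset gain the factor $(\log2s)^{2/5}$. For RC-Lasso they become

$$\sum n^{2/3}(\log d)^{1/3}\lesssim s^{4/3}\log d\qquad\text{and}\qquad\sum s^{2/3}\lambda^{-2/3}\log d\lesssim s^{2-2a/3}\log d .\qquad\square$$

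### A.2 Proof of Theorem 2 (without margin)

We apply Lemma 4 and (5). The early epochs contribute $\lesssim T_0^{3/4}(\log d)^{1/4}$. If $T\ge4\tau$, the terms $\sqrt{s/n}$ contribute $\lesssim\sqrt{sT}\lesssim\sqrt{s(T-T_0)}$. It remains to sum $n\eta/\sqrt s$ over middle epochs.

For RC-Lasso this sum is $\lesssim\sum\sqrt s\,\lambda^{-1}\log d\lesssim s^{5/2-a}\log d$.

For RC-Subset each term is $\lesssim s^{3/2}\log d$, and there are at most $C\log(2s)$ terms. At most $C\log(2\log d)$ of them have $n\le\tau\log d$. For the others, $s^{3/2}\log d\le\sqrt{sn}$, so they contribute $\lesssim\sqrt{sT}$ in total. $\square$

### A.3 Proof of Theorem 3 (lower bounds)

Notation in this subsection is local. It suffices to obtain each of the two terms on some instance, and for this we bound the regret averaged over a prior.

**Common setup.** Index coordinates by $0,\dots,d-1$. We always take $\theta_0=1$ and $\sum_{j\ge1}|\theta_j|\le1/2$.

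With probability $1-q\ge1/2$, the vector $x$ is *ordinary*: its coordinates are independent uniform signs. Otherwise it is *special*, with a symmetric law described below. Ordinary contexts ensure $\mathbb E[xx^\top]\succeq I/2$. Their gap $2|\langle x,\theta\rangle|$ is at least 1, so they contribute at most 1 to $C_{\rm mar}$. We reveal the type of each context to the learner.

Condition on the algorithm's internal randomness. In round $t$ it plays $h_t(x)x$, where $h_t(x)\in\{\pm1\}$, and it loses $|\langle x,\theta\rangle|-h_t(x)\langle x,\theta\rangle\ge0$. Multiplying each reward by the chosen sign turns the history $\mathcal H$ into $n=t-1$ i.i.d. observations $(x,\langle x,\theta\rangle+N(0,1))$, whatever the algorithm does.

A sum $Z$ of $M$ independent uniform signs has $\mathbb EZ^4\le3M^2$. By Hölder's inequality, $\mathbb E|Z|\ge\sqrt{M/3}$.

**The terms involving $\log d$.** Let $u=T_0/\log d\in[1,s^2]$, and choose

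$$(M,q)=\Big(\lceil u^{2/5}/2\rceil,\ \tfrac1{2\sqrt M}\Big)\ \text{ for (i)},\qquad (M,q)=\Big(\lceil u^{1/2}/2\rceil,\ \tfrac12\Big)\ \text{ for (ii)}.$$

In both cases $u^{2/5}/2\le M\le s-1$ and $q/M^2\le3/u$. Set

$$g=\Big\lfloor\frac{s-1}M\Big\rfloor,\qquad \mu=\frac1{2s},\qquad \gamma=g\mu\in\Big[\frac1{8M},\frac1{2M}\Big],\qquad N=\lfloor\sqrt{d/s}\rfloor\ge\frac{d^{1/4}}2.$$

Arrange $MgN^2\le d-1$ of the coordinates $j\ge1$ in $M$ blocks. Each block has $N$ cells, and each cell has $g$ rows of $N$ coordinates. Independently for each block $b$, the prior picks a uniform cell $c_b$. It then picks one uniform coordinate in each row of that cell and gives it the value $\mu$. All other $\theta_j$ with $j\ge1$ are zero.

In a special context, all coordinates of cell $(b,c)$ equal a common uniform sign $\chi_{b,c}$, independently across cells. Unused coordinates are zero. The coordinate $x_0$ is independent of the signs and uniform on $[-\gamma\sqrt M/4,\gamma\sqrt M/4]$. Thus

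$$\langle x,\theta\rangle=x_0+\gamma\sum_b\chi_{b,c_b}.$$

The density of $x_0$ is at most $16\sqrt M$. In case (i), special contexts therefore contribute at most $16q\sqrt M=8$ to $C_{\rm mar}$, and there are no ties.

*The active cells stay hidden.* Let $\epsilon=1/24$ and $n\le\epsilon T_0$. Fix a block $b$, reveal the parameters outside it, and subtract their contribution from the responses. Let $\mathbb Q$ be the law of the data when block $b$ carries no signal. Let $Z_c$ be the likelihood ratio, relative to $\mathbb Q$, of the law given $c_b=c$.

Let $\beta,\beta'$ be independent draws of the block's parameter given $c_b=c$. Put $U=\langle x,\beta\rangle$ and $V=\langle x,\beta'\rangle$. Integrating out the Gaussian responses gives

$$\mathbb E_{\mathbb Q}Z_c^2=\mathbb E_{\beta,\beta'}\big(\mathbb E_x e^{UV}\big)^n .$$

Here $|UV|\le\gamma^2\le1/4$, so $e^{UV}\le1+UV+U^2V^2$. On special contexts $UV=\gamma^2$. On ordinary contexts $\mathbb E_x[U^2V^2]\le3g^2\mu^4$ and $\mathbb E_x[UV]=\mu^2J$, where $J\sim\mathrm{Bin}(g,1/N)$ is the overlap of the two supports. Hence

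$$\log\mathbb E_{\mathbb Q}Z_c^2\le2nq\gamma^2+3n\mu^2\gamma^2+gn\mu^2e^{n\mu^2}/N .$$

The first term is at most $\frac32\epsilon\log d$. Since $n\mu^2\le\frac\epsilon4\log d$, the second is at most $\frac3{16}\epsilon\log d$. For the third,

$$gn\mu^2\le\frac{\epsilon u^{3/5}\log d}{2s}\le\frac\epsilon2d^{1/10}\log d,\qquad \frac{e^{n\mu^2}}N\le2d^{\epsilon/4-1/4},$$

so it is at most $\epsilon\log d$. It follows that $\mathbb E_{\mathbb Q}Z_c^2\le d^{1/8}$.

Revealing the other blocks can only help in guessing $c_b$. So, for $d\ge d_0$,

$$\mathbb E\max_c\mathbb P(c_b=c\mid\mathcal H)\le\frac1N\mathbb E_{\mathbb Q}\max_cZ_c\le\frac1N\Big(\sum_c\mathbb E_{\mathbb Q}Z_c^2\Big)^{1/2}\le\sqrt{2d^{-1/8}}\le\frac1{64}.$$

*Hidden cells cause regret.* Let the current context $x$ be special, and put $h_{b,c}=\mathbb E_x[h_t(x)\chi_{b,c}]$. Bessel's inequality gives $\sum_{b,c}h_{b,c}^2\le1$. By Cauchy–Schwarz and Jensen,

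$$\mathbb E\Big[h_t(x)\sum_b\chi_{b,c_b}\Big]=\mathbb E\sum_{b,c}h_{b,c}\,\mathbb P(c_b=c\mid\mathcal H)\le\Big(\sum_b\mathbb E\max_c\mathbb P(c_b=c\mid\mathcal H)\Big)^{1/2}\le\frac{\sqrt M}8 .$$

Also $\mathbb E|x_0|=\gamma\sqrt M/8$, and Jensen's inequality gives $\mathbb E|\langle x,\theta\rangle|\ge\gamma\sqrt{M/3}$. The expected loss on a special context is thus at least $\gamma\sqrt M/4\ge1/(32\sqrt M)$.

This holds in each of the first $\lceil\epsilon T_0\rceil$ rounds, so the average regret is at least $\epsilon T_0q/(32\sqrt M)$. This is of order $T_0u^{-2/5}=T_0^{3/5}(\log d)^{2/5}$ in case (i), and $T_0u^{-1/4}=T_0^{3/4}(\log d)^{1/4}$ in case (ii).

**The remaining terms.** They vanish unless $T>\tau$, which we now assume. Take $q=1/2$, $k=s-1$ and $\mu=1/(6s)$. For $1\le j\le k$ let $\theta_j=2\mu+\zeta_j$ with $|\zeta_j|\le\mu$. Let $\theta_j=0$ for $j>k$.

In a special context, $x_1,\dots,x_k$ are independent uniform signs and later coordinates vanish. We set $x_0=U-2\mu\sum_{j=1}^kx_j$, where $U$ is independent of the signs and $|U|\le1/2$. Then $|x_0|\le1$ and $\langle x,\theta\rangle=U+\langle x,\zeta\rangle$.

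*Case (i).* Let $U$ be uniform on $[-1/2,1/2]$, so the margin condition holds without ties. Draw the $\zeta_j$ independently with density $\mu^{-1}\cos^2(\pi z/(2\mu))$ on $[-\mu,\mu]$.

Let $\hat\zeta=\mathbb E[\zeta\mid\mathcal H]$. On a special context the Bayes action is the sign of $U+\langle x,\hat\zeta\rangle$. Both $\langle x,\zeta\rangle$ and $\langle x,\hat\zeta\rangle$ lie in $[-1/6,1/6]$. Integrating the loss of this action over $U$ therefore gives $\langle x,\zeta-\hat\zeta\rangle^2$, whose mean is $\mathbb E\|\zeta-\hat\zeta\|_2^2$.

For a smooth prior density vanishing at the ends of its support, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $1/(nI+I_0)$. Here $I$ is the Fisher information of one observation and $I_0$ is that of the prior. For $\zeta_j$, given the other coordinates, $I=1$ and $I_0=\pi^2/\mu^2\le356s^2$. The average regret is thus at least

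$$\frac k2\sum_{t=1}^T\frac1{t-1+356s^2}\ge\frac k{712}\log\Big(1+\frac T{s^2}\Big)\ge\frac s{1424}\log\frac T\tau .$$

*Case (ii).* Let $U=0$ and $\zeta=\xi/(16\sqrt T)$, with $\xi$ uniform on $\{\pm1\}^k$. Flipping $\xi_j$ changes the law of $\mathcal H$ by at most $1/128$ in Kullback–Leibler divergence, hence by at most $1/16$ in total variation. So

$$\mathbb E\big(\mathbb E[\xi_j\mid\mathcal H]\big)^2\le\mathbb E\big|\mathbb E[\xi_j\mid\mathcal H]\big|\le1/16 .$$

On special contexts, the Bessel argument above gives $\mathbb E[h_t(x)\langle x,\xi\rangle]\le\sqrt k/4$, whereas $\mathbb E|\langle x,\xi\rangle|\ge\sqrt{k/3}$. The average regret is therefore at least $\sqrt{kT}/128$. $\square$

## B Proof of Lemmas

### B.1 The Event $\mathcal E$

Fix an epoch with $\lambda\le1$ and condition on the earlier epochs. The *design* consists of the contexts and selected arms of this epoch. They are i.i.d. across rounds, because the policy is fixed.

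Later contexts and tie-breaking draws are independent of earlier noise. Successive conditioning therefore shows that, given the design, $w^\top\varepsilon$ is $\sigma\|w\|_2$-sub-Gaussian for every $w\in\mathbb R^n$ determined by the design.

Let $X_i$ be the rows of $X$, and put $\hat G=X^\top X/n$ and $G=\mathbb E\hat G$. By Assumption 3,

$$\mathbb E_D\langle D,w\rangle^2\le2K\,w^\top\Sigma w\le C\,w^\top Gw.\tag{6}$$

For a test and a pair of arms, put $b=\mathbb E_D[\psi(D)D]$ and $\omega=(\mathbb E_D\psi(D)^2)^{1/2}+\lambda_\psi$. Let $\xi=y-X\theta^\circ$. The event $\mathcal E$ is the intersection of the following five events. The last two are required only in non-early epochs.

- **(E1)** $\max_{j,j'}|\hat G_{jj'}-G_{jj'}|\le C\lambda$.
- **(E2)** For all tests and pairs, $\|u\|_n\le C\omega$ and $\|X^\top u/n-b\|_\infty\le C\omega\lambda_\psi$.
- **(E3)** For all tests and pairs, $|\langle u,\xi\rangle_n|\le C\lambda_\psi\|u\|_n$.
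- **(E4)** $(\theta^\circ_j-\theta_j)^2\le C\lambda^2(\hat G_S^{-1})_{jj}$ for all $j\in S$.
- **(E5)** For all $B$ and all $w$ supported on $S\cup B$, $\ |\langle\xi,Xw\rangle_n|\le C\lambda\sqrt{|B\setminus S|}\,\|Xw\|_n$.

We show that, for suitable constants, each event costs probability at most $n^{-2}/5$. There are at most $(dn)^{C\ell}$ tests and pairs of level $\ell$. So failure probabilities $(dn)^{-C'\ell}$, with $C'$ large, can be summed over all of them.

**(E1)** follows from Hoeffding's inequality. It implies

$$\|Xw\|_n^2\ge\kappa\,w^\top\Sigma w-C\lambda\|w\|_1^2\quad\text{for all }w.\tag{7}$$

In non-early epochs $s\lambda\le\Lambda^{-3}$, so Assumption 2 gives

$$\|w\|_1^2\le Cs\|Xw\|_n^2\quad\text{whenever }\|w_{S^c}\|_1\le3\|w_S\|_1.\tag{8}$$

In particular $\hat G_S$ is invertible, and for every $x\in\mathbb R^d$,

$$x_S^\top\hat G_S^{-1}x_S=\sup_{w\ne0,\ w_{S^c}=0}\frac{\langle x,w\rangle^2}{\|Xw\|_n^2}\le Cs\|x\|_\infty^2.\tag{9}$$

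**(E2).** By Cauchy–Schwarz and (6), $\langle b,w\rangle^2\le C\omega^2w^\top Gw$ for all $w$. Hence $b=Gz$ for some $z$, and taking $w=z$ gives $z^\top Gz\le C\omega^2$. Consider the weights

$$u_i^*=\langle X_i,z\rangle\,\mathbf 1\{|\langle X_i,z\rangle|\le\omega/\lambda_\psi\}.$$

They satisfy $\mathbb E(u_i^*)^2\le C\omega^2$ and

$$\|\mathbb E[u_i^*X_i]-b\|_\infty\le s_A(\lambda_\psi/\omega)\,z^\top Gz\le C\omega\lambda_\psi .$$

Consider an average of $n$ i.i.d. variables bounded by $M$, with second moment at most $V^2$. By Bernstein's inequality, it deviates from its mean by at most $C(V\lambda_\psi+M\lambda_\psi^2)$, except with probability $(dn)^{-C'\ell}$. Applying this to $(u^*_i)^2$, $u_i^*X_{ij}$ and $\psi(D_i)D_{ij}$ gives

$$\|u^*\|_n^2\le C\omega^2,\qquad\|X^\top u^*/n-b\|_\infty+\|\hat b-b\|_\infty\le C\omega\lambda_\psi .$$

So the minimum in (1) is at most $C\omega$, and (E2) follows.

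For the remaining events, condition on a design satisfying (E1). Let $\Pi$ be the orthogonal projection onto the span of the columns in $S$. Then $\xi=\varepsilon$ in early epochs, and $\xi=(I-\Pi)\varepsilon$ otherwise.

**(E3) and (E4)** are sub-Gaussian tail bounds for linear functions of $\varepsilon$, followed by union bounds.

**(E5).** Let $k=|B\setminus S|$. The vector $(I-\Pi)Xw$ lies in a subspace of dimension at most $k$, determined by the design and $B\setminus S$. There are at most $d^k$ such subspaces, and the unit sphere of each has a $1/2$-net of size at most $5^k$. The sub-Gaussian bound on these nets, summed over $k\ge1$, gives (E5). For $k=0$ both sides vanish.

### B.2 Proof of Lemma 1

**Early epochs.** On $\mathcal E$, (E3) gives $\theta\in\mathcal C$. Hence $\hat\theta_{m+1}\in\mathcal C$, and $\|v\|_1\le2\Lambda\lesssim\eta$. From now on the epoch is not early.

**The oracle estimate.** Given $D$ and a design satisfying (E1), $\delta^\circ$ is sub-Gaussian with variance proxy $\sigma^2D_S^\top\hat G_S^{-1}D_S/n$. By (9) this is at most $Cs/n$, which proves (2).

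Now work on $\mathcal E$. Averaging (9) over sign vectors gives $\operatorname{tr}\hat G_S^{-1}\le Cs$. By (E4), $\|\theta^\circ-\theta\|_2^2\le Cs\lambda^2$. So $\|\theta^\circ\|_1\le s_1+Cs\lambda\le\Lambda$, and (E3) gives $\theta^\circ\in\mathcal C$.

If $j\in S$ and $|\theta_j^\circ|<2/(\Lambda s)$, then $|\theta^\circ_j-\theta_j|\ge s_2/(2s)$. Therefore

$$k_\star:=\#\{j\in S:|\theta_j^\circ|<2/(\Lambda s)\}\le Cs^3\lambda^2 .$$

We claim that $\theta^\circ\in\mathcal B_p$ for all $s\le p\le P$. Granting this, $\hat p\le s$, so $\mathcal B_s$ contains both $\hat\theta_{m+1}$ and $\theta^\circ$. Thus

$$\|v\|_1+\sqrt s\,\|Xv\|_n\le2\rho_s\lesssim\eta .$$

In a final epoch this gives $v=0$. In a middle epoch, (6), (7) and $\lambda\le1/s$ give $\mathbb E_D\delta^2\lesssim\eta^2/s$. It remains to prove the claim.

**The claim for RC-Subset.** Let $B$ be the selected set. Put $w=\bar\theta_p-\theta^\circ$, $k_+=|B\setminus S|$ and $k_-=|S\setminus B|$. By (E5),

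$$\|y-X\bar\theta_p\|_n^2-\|\xi\|_n^2=\|Xw\|_n^2-2\langle\xi,Xw\rangle_n\ge\tfrac12\|Xw\|_n^2-C\lambda^2k_+ .$$

We also have $k_-\le k_\star+\Lambda p\|w_S\|_1$ and $\|\theta^\circ\|_1-\|\bar\theta_p\|_1\le\|w_S\|_1-\|w_{S^c}\|_1$. Comparing the criterion at $B$ and at $S$ therefore gives

$$\tfrac12\|Xw\|_n^2+\tfrac12\Lambda\lambda^2k_+\le\Lambda\lambda^2\Big(k_\star+\Lambda p\big(2\|w_S\|_1-\|w_{S^c}\|_1\big)\Big).\tag{10}$$

If $k_\star\le\Lambda p\|w_S\|_1$, then (10) puts $w$ in the cone of (8), and so $\|w\|_1^2\le Cs\Lambda^2p\lambda^2\|w\|_1$. Otherwise, (10) gives $\|w\|_1\le4k_\star/(\Lambda p)$. In both cases $\|w\|_1\le C\Lambda^2p^2\lambda^2$. Substituting this into (10) and into the bound on $k_-$ gives

$$\sqrt p\,\|Xw\|_n\le C\Lambda^2p^2\lambda^2,\qquad k_++k_-\le C\Lambda^3p^3\lambda^2 .$$

This proves the claim when $\rho_p>0$. When $\rho_p=0$, we get $k_++k_-\le C/\Lambda<1$, so $B=S$ and $\bar\theta_p=\theta^\circ$.

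**The claim for RC-Lasso.** Assumption 4 and (7) give $\lambda_{\min}(\hat G_S)\ge1/C$. By (E4), $\|\theta^\circ-\theta\|_\infty\le C\lambda$, so $k_\star=0$.

Let $F_i$ be the symmetric difference of $B_i$ and $S$. Put $k_i=|F_i|$ and $w=\beta^{(i)}-\theta^\circ$. Since $k_\star=0$,

$$|w_j|\ge1/(\Lambda p)\quad\text{for all }j\in F_{i+1}.\tag{11}$$

Applying (E5) to single columns gives $|\langle\xi,Xw\rangle_n|\le C\lambda\|w_{S^c}\|_1$. Comparing the objective at $\beta^{(i)}$ and at $\theta^\circ$ then yields

$$\|Xw\|_n^2+\tfrac12\Lambda\lambda\|w_{S^c}\|_1\le\Lambda\lambda\|w_{F_i}\|_1.\tag{12}$$

For $i=0$ we have $F_0=S$, so (8) applies. It gives $\|w\|_1\le C\Lambda s\lambda$ and $\sqrt p\,\|Xw\|_n\le C\Lambda p\lambda$. This proves the claim when $\rho_p>0$.

Now let $\rho_p=0$, that is, $\Lambda^3p^{2-a}\lambda\le1$. By (11) and $ps\le p^{2-a}s^a$,

$$k_1\le C\Lambda^2ps\lambda\le Cs^a/\Lambda\le s .$$

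Suppose that $1\le k_i\le k_1$. Then $q:=\lfloor s_3s^a\rfloor\ge\Lambda k_i/C$. By (12), $\|w_{S^c}\|_1\le2\sqrt{k_i}\|w\|_2$, and hence $\|w\|_1\le3\sqrt s\|w\|_2$.

Draw $q$ indices $j\notin S$ independently, with probabilities $|w_j|/\|w_{S^c}\|_1$. Let $Y$ be the average of the corresponding coordinate vectors, each multiplied by $\operatorname{sgn}(w_j)\|w_{S^c}\|_1$. Take $Y=0$ if $w_{S^c}=0$. The vector $\tilde w=w_S+Y$ has mean $w$ and at most $q$ nonzero entries outside $S$. By Assumption 4,

$$\alpha\|w\|_2^2\le\mathbb E[\tilde w^\top\Sigma\tilde w]\le w^\top\Sigma w+s_A^2\|w_{S^c}\|_1^2/q\le w^\top\Sigma w+(C/\Lambda)\|w\|_2^2 .$$

Together with (7), this gives $\|w\|_2^2\le C\|Xw\|_n^2$. Then (12) gives $\|w\|_2\le C\Lambda\lambda\sqrt{k_i}$. By (11) and $p\lambda\le\Lambda^{-3}$,

$$k_{i+1}\le C\Lambda^4p^2\lambda^2k_i\le k_i/2 .$$

If instead $k_i=0$, then (12) and (8) give $w=0$, so $k_{i+1}=0$. Hence $k_{p+1}\le2^{-p}s<1$, and $\beta^{(p+1)}=\theta^\circ$. $\square$

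### B.3 Proof of Lemma 2

On $\mathcal E$, both $\theta^\circ$ and $\hat\theta_{m+1}$ lie in $\mathcal C$. So $\|v\|_1\le2\Lambda$ and $|\langle u,Xv\rangle_n|\le2\Lambda\lambda_\psi\|u\|_n$. By (E2), every test satisfies

$$|\mathbb E_D[\psi(D)\delta]|=|\langle b,v\rangle|\le|\langle u,Xv\rangle_n|+C\omega\lambda_\psi\|v\|_1\lesssim\omega\lambda_\psi.\tag{13}$$

To get (3), apply (13) to the slab test with indices $(j,h)$, multiply by $|v_j|$, sum over $j$, and use $\|v\|_1\lesssim\eta$.

For (4), let $V=\|v\|_1$, which we may assume is positive. Since $|\delta|\le2s_AV$ and $V\lesssim\eta$, it suffices to show that

$$\mathbb P_D(|\delta|\ge2Vh)\lesssim\lambda^2\log(2/\lambda)/(V^2h^4)\qquad\text{for }h\in\{1,\tfrac12,\tfrac14,\dots\}.\tag{14}$$

Let $\ell=\lceil Ch^{-2}\log(2/\lambda)\rceil$. If $\ell>n$, then $\ell\lambda^2>1$, and (14) is trivial because $V\le2\Lambda$. Otherwise $h\in H$.

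Let $z$ be an average of $\ell$ independent signed coordinate vectors, where index $j$ has probability $|v_j|/V$ and sign $\operatorname{sgn}(v_j)$. By Hoeffding's inequality and Fubini's theorem, there is a value of $z$ for which the set

$$F=\{|\langle D,z\rangle-\delta/V|>h/2\}$$

has $\mathbb P_D(F)\le\lambda^2$. Let $\psi$ be the sign test given by $(z,h)$, and put $Q=\mathbb E_D\psi(D)^2$. Outside $F$ we have $\psi(D)\delta/V\ge h\psi(D)^2/2$. Since (13) holds for all tests at once,

$$hQ/2\le C\lambda^2+\mathbb E_D[\psi(D)\delta]/V\lesssim\lambda_\psi(\sqrt Q+\lambda_\psi)/V .$$

As $Vh\lesssim1$, this gives $Q\lesssim\ell\lambda^2/(Vh)^2$. Outside $F$, the inequality $|\delta|\ge2Vh$ forces $\psi(D)^2=1$. So the probability in (14) is at most $Q+\lambda^2$, which proves (14). $\square$

### B.4 Proof of Lemma 3

Suppose that a suboptimal arm is played. For the pair formed by this arm and an optimal one, $f\hat f\le0$ and the loss is $|f|$. Therefore

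$$\mathrm{reg}_m\le\sum_{\text{pairs}}\mathbb E\big[|f|\mathbf 1\{f\hat f\le0\}\big],\qquad\text{and}\qquad |f|\le|\delta|+|\delta^\circ|\ \text{ when }f\hat f\le0.\tag{15}$$

If $\lambda>1$, the lemma follows from $\mathrm{reg}_m\le C$. If $\lambda\le1$, the complement of $\mathcal E$ contributes at most $Cn^{-2}$ to (15), which is within every claimed bound.

**Final epochs.** In any non-early epoch, (2) gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}|f|\mathbf 1\{|f|\le2|\delta^\circ|\}\big]\le2\,\mathbb E_D\big[|f|e^{-nf^2/(Cs)}\big]\le Cs/n.\tag{16}$$

For the last step, split the range of $|f|$ into intervals of length $\sqrt{s/n}$ and apply Assumption 5. In a final epoch $\delta=0$ on $\mathcal E$, so (15) and (16) prove the claim.

**Non-final epochs.** Put $\Delta=\Delta_m=(\eta\lambda)^{2/5}$. Then $\Delta_{m-1}\le2\Delta_m$. If $\lambda\le1$, then $\lambda^2\le\eta\le1$, so

$$1/n\le\Delta\le1\qquad\text{and}\qquad\lambda\le\sqrt\Delta .$$

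In a middle epoch, the ratio $s\lambda^2/\Delta^2$ equals $(s^3\lambda^2)^{-1/5}$ for RC-Subset and $(s\lambda^2)^{1/5}$ for RC-Lasso. In both cases

$$s/n\le s\lambda^2\lesssim\Delta^2\quad\text{in middle epochs}.\tag{17}$$

*Tie-free instances.* Define

$$\varphi(x)=\frac{(x-f)^2}{|x|+|f|+\Delta},\qquad\Phi_m=\mathbb E\,\varphi(\hat f),\qquad\bar\Phi=\mathbb E_D\,\varphi(\bar f).$$

Since $\Delta_{m-1}\le2\Delta_m$, we have $\mathbb E\bar\Phi\le2\Phi_{m-1}$.

If $f\hat f\le0$ and $|f|>\Delta$, then $\varphi(\hat f)\ge|f|/2$. Each term of (15) is thus at most $C_{\rm mar}\Delta^2+2\Phi_m$, and it suffices to prove $\Phi_m\lesssim\Delta_m^2$.

We always have $\varphi(\hat f)\le|\hat f-f|\lesssim1$. This settles all epochs with $\lambda>1$, including $m=0$. Now let $\lambda\le1$, and put $W=|\bar f|+\Delta$. We claim that

$$\varphi(\hat f)\le\frac{2(\delta^\circ)^2}{|f|+\Delta}+\frac{512\,\delta^2}W+\frac{\varphi(\bar f)}{32}.\tag{18}$$

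To see this, let $W'=|\hat f|+|f|+\Delta$. If $W\le256W'$, the first two terms suffice. Otherwise $|\bar f-f|\ge W-W'\ge W/2$ and $W+|f|\le2W$, so $\varphi(\bar f)\ge W/8$. In that case $\varphi(\hat f)\le W'<W/256$, and the third term suffices.

The first term of (18) vanishes in early epochs. In middle epochs, the tie-free margin condition gives $\mathbb E_D(|f|+\Delta)^{-1}\le C\log(2n)$. By (2) and (17), the expectation of this term on $\mathcal E$ is at most $Cs\lambda^2\lesssim\Delta^2$.

For the second term, let $h\ge\Delta$. If $|\bar f|\le h$ and $|f|>2h$, then $\varphi(\bar f)\ge|f|/8\ge h/4$. By the tie-free margin condition and Markov's inequality,

$$\mathbb P_D(|\bar f|\le h)\le2C_{\rm mar}h+4\bar\Phi/h .$$

Because $1/n\le\Delta\le1$, we also have

$$\frac1W\le1+\sum_{h\in H,\ h\ge\Delta}\frac2h\,\mathbf 1\{|\bar f|\le h\}.$$

Apply (3) to each summand, and use $\eta\lambda=\Delta^{5/2}$ and $\lambda\le\sqrt\Delta$. On $\mathcal E$ this gives

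$$\mathbb E_D\frac{\delta^2}W\lesssim\Delta^{5/2}\Big(\Delta^{-1/2}+\bar\Phi^{1/2}\Delta^{-3/2}+\lambda\Delta^{-1}\Big)\lesssim\Delta^2+\Delta\bar\Phi^{1/2}.$$

By the AM–GM inequality, $512\,\mathbb E_D[\delta^2/W]\le\bar\Phi/32+\Lambda^c\Delta^2$ on $\mathcal E$.

The complement of $\mathcal E$ adds $\lesssim n^{-2}\le\Delta^2$ to $\Phi_m$. Taking expectations in (18), and enlarging $c$,

$$\Phi_m\le\tfrac1{16}\mathbb E\bar\Phi+\Lambda^c\Delta_m^2\le\tfrac18\Phi_{m-1}+\Lambda^c\Delta_m^2 .$$

Hence $\Phi_m/\Delta_m^2\le\frac12\Phi_{m-1}/\Delta_{m-1}^2+\Lambda^c$, with $c$ independent of $m$. Induction gives $\Phi_m\lesssim\Delta_m^2$.

*Instances with ties.* By (15), for every $x>0$,

$$|f|\mathbf 1\{f\hat f\le0\}\le|f|\mathbf 1\{|f|\le2|\delta^\circ|\}+|f|\mathbf 1\{|f|\le2x\}+2|\delta|\mathbf 1\{|\delta|>x\}.$$

Take expectations on $\mathcal E$. The first term gives zero in early epochs. In middle epochs it gives $\lesssim\Delta^2$, by (16) and (17). The second term gives at most $4C_{\rm mar}x^2$.

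For RC-Subset, integrating (4) shows that the third term gives $\lesssim\eta^2\lambda^2\log(2/\lambda)/x^3$. Choose $x^5=\eta^2\lambda^2\log(2/\lambda)$. The claim follows because $\lambda\gtrsim s^{-3/2}$, so that $\log(2/\lambda)\lesssim\log(2s)$.

For RC-Lasso, (3) with $h=\infty$ shows that the third term gives $\lesssim\eta\lambda/x$. Choose $x^3=\eta\lambda$, and note that $\Delta^2\le(\eta\lambda)^{2/3}$. $\square$

### B.5 Proof of Lemma 4

Inequality (15) does not use the margin condition. As before, the case $\lambda>1$ is trivial, and the complement of $\mathcal E$ contributes at most $Cn^{-2}$. It remains to bound $\mathbb E[\mathbf 1_{\mathcal E}(|\delta|+|\delta^\circ|)]$.

In an early epoch $\delta^\circ=0$, and (3) with $h=\infty$ gives $\mathbb E_D\delta^2\lesssim\lambda$. In the other epochs, (2) gives $\mathbb E[\mathbf 1_{\mathcal E}|\delta^\circ|]\le C\sqrt{s/n}$. By Lemma 1, on $\mathcal E$ we have $\mathbb E_D|\delta|\lesssim\eta/\sqrt s$ in middle epochs and $\delta=0$ in final epochs. $\square$
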